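# Minimizers of the Empirical Risk Can Get Worse with Almost Every Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning curve shows how the expected risk of a learner develops as its training set grows. For several standard empirical risk minimizers, this curve is known to go up at any prescribed sample size, provided that the distribution is tailored to that size. We fix the distribution and ask how few sample sizes can remain at which the curve does *not* go up. For least squares and for likelihood estimation of a normal variance, we determine the answer, including its constant. There is a one-dimensional distribution on which the risk converges to the optimum, yet strictly increases at all but $(2\pi^2+o(1))N/\log\log N$ of the first $N$ sample sizes. No distribution with finite second moments and an eventually finite curve achieves a smaller constant, and for least squares this holds in every dimension. With the absolute loss or the hinge loss, the number of exceptions can be as small as $O(\sqrt{N\log N})$.

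## 1 Introduction

Learning curves are consulted to find out what additional data will bring. One hopes that every new training instance lowers the expected risk. Failing that, one would at least expect most instances to do so, certainly if the learner is consistent and is evaluated with the loss that it optimizes.

Loog, Viering, and Mey [1] showed that the first hope is unfounded. They consider linear models under the squared, absolute, and hinge loss, as well as the maximum likelihood estimate of a normal variance. For each of these learners and every $n$, they give a two-point distribution on which $n+1$ samples are worse than $n$. That distribution changes with $n$, however, whereas a learning curve belongs to one distribution. Their theorems therefore leave open how much of a single curve can go up.

We show that the second expectation fails as well. Each of the four learners has a learning curve that goes up at a set of sample sizes of density one. For least squares and variance estimation, we also find exactly how far this can be taken. If $M_D(N)$ counts the sample sizes up to $N$ at which the curve for distribution $D$ does not go up, then

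$$
\min_D\ \limsup_{N\to\infty}\ \frac{M_D(N)}{N/\log\log N}=2\pi^2. \tag{1}
$$

Section 3 introduces this count and the distributions over which the minimum runs. Section 4 states the two halves of Equation (1) and the result for the other two losses. Section 5 discusses what remains open, and the proofs are collected in the appendix. First, Section 2 relates our findings to the literature.

## 2 Earlier Work and How It Relates to Ours

We separate guarantees of good behavior from reports of bad behavior. More extensive coverage is given in [2], which also raises the question of how bad such behavior can get.

### 2.1 Guarantees of Monotonic Behavior

Estimating a normal mean is monotonic [1]. Sellke and Yin [3] prove the same for normal variances and covariances when the model is well specified. Mattei and Garreau [4] obtain eventual monotonicity for smooth losses of an average under moment assumptions, and our Theorem 1 is in that spirit.

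Another line of work changes the learner. Mhammedi [5] obtains monotonicity with high probability. Pestov [6] and Bousquet et al. [7] obtain it in expectation for classification. We leave the learners as they are.

### 2.2 Reports of Nonmonotonic Behavior

Least squares can peak when the sample size is close to the dimensionality [8]. Structured covariances and heterogeneous data can produce multiple peaks [9, 10, 11]. These peaks are tied to the size of the model, whereas our examples have a single parameter.

Closest to our work are [1] and the follow-up by Chen, Loog, and Krijthe [12]. The latter shows that the serrated absolute-loss curve observed in [1] oscillates forever (see also [2, Section 4.3]). The squared-loss curves of [1], in contrast, recover after a bump. We know of no earlier example in which one of these learners deteriorates at almost all sample sizes, nor of an earlier bound on how often least squares must improve.

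Several of our tools are classical. Expressing least squares through fits on subsamples goes back to Jacobi (see [13]). Laplace transforms are a standard way to study ratios of heavy-tailed sums [14]. We also use Stieltjes inversion [15], the Cauchy–Heine transform, and the exponential accuracy of the trapezoidal rule [16]. The function $S$ in the proof of Theorem 3 is Logan's extremal function [17]. The idea of exploiting rare inputs far from the origin comes from [1].

## 3 Counting Monotonic Steps

### 3.1 Preliminaries

Let $S_n$ consist of $n$ i.i.d. draws from $D$, let $R_D(h)$ be the expected loss of a hypothesis $h$, and let $A_{\mathrm{erm}}$ minimize the empirical risk. We describe the learning curve by the expected excess risk

$$
L_n:=\mathbb E\,R_D(A_{\mathrm{erm}}(S_n))-\min_h R_D(h).
$$

The *linear learners* receive pairs $(x,y)\in\mathbb R^d\times\mathbb R$. They use the loss $(x^Th-y)^2$, $|x^Th-y|$, or $\max(0,1-yx^Th)$, and break ties by minimum norm. An intercept corresponds to a constant coordinate of $x$. For least squares, $h^*$ denotes a minimizer of $R_D$, and we set $e:=y-x^Th^*$ and $\xi:=ex$.

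*Variance estimation* fits $\mathcal N(0,\sigma^2)$ to observations $z\in\mathbb R$ under the negative log-likelihood.

**Definition 1 (admissibility).** A distribution is *admissible* for least squares if $\mathbb E|x|^2$ and $\mathbb Ey^2$ are finite and $L_m<\infty$ for some $m\ge d$. It is admissible for variance estimation if $P(z=0)=0$, $\mathbb Ez^2<\infty$, and $L_m<\infty$ for some $m$. It is *degenerate* if, respectively, $\xi=0$ or $z^2$ is constant, almost surely.

Admissibility only ensures that there are finite risks to compare.

### 3.2 A Measure of Monotonicity

In the terminology of [1], a learner is $(D,\ell,n)$-monotonic if $L_{n+1}\le L_n$. We count how often this happens.

**Definition 2 (monotonicity count).** $M_D(N):=\#\{n\le N: L_{n+1}\le L_n\}$.

A monotonic curve has $M_D(N)=N$. If $M_D(N)=o(N)$, almost every additional sample hurts.

## 4 Theoretical Results

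We first establish what least squares and variance estimation cannot do, and then construct curves that reach this limit.

### 4.1 How Often a Curve Has to Come Down

The learning curves of these two learners extend to complex sample sizes, almost all the way around the origin.

**Lemma 1.** *Consider least squares or variance estimation on an admissible, nondegenerate distribution. Then $L_n\to0$ and $L_n\ge c/n$ for large $n$ and some $c>0$. For every $0<a<\pi$, there are constants $s_0,C$ and a function $\Lambda$, holomorphic on $\{|s|>s_0,\ |\arg s|<a\}$ and real on the real axis, such that*

$$
\Lambda(n)=L_n+O(n^{-3})\qquad\text{and}\qquad |\Lambda(s)|\le CL_n\ \text{ whenever } n/2\le|s|\le 2n.
$$

A first consequence is that light tails rule out lasting misbehavior.

**Theorem 1.** *In the setting of Lemma 1, assume $\mathbb E|\xi|^2<\infty$ or $\mathbb Ez^4<\infty$, respectively. Then $L_{n+1}<L_n$ for all large $n$.*

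**Remark 1.** The counterexamples in [1] live on bounded domains. On such domains, for these two learners, the distribution therefore has to depend on $n$.

Without moment assumptions, we rely on the following fact about functions on a strip. It is applied with $u\approx\log n$.

**Lemma 2.** *Let $g$ be holomorphic on $|\operatorname{Im}\zeta|<a$ and positive on $\mathbb R$, with $|g(\zeta)|\le Cg(u)$ whenever $u\in\mathbb R$ and $|\operatorname{Re}\zeta-u|\le1$. Let $0<b<2\pi a$ and $l>0$. Suppose that a measurable set $E\subset\mathbb R$ satisfies, for all large $u$,*

$$
|E\cap[u-l,u+l]|\le \frac{b}{\log u}\qquad\text{and}\qquad g'(u)\ge-\frac{g(u)}{u^2}\ \text{ unless } u\in E.
$$

*Then $g(u)$ does not tend to $0$ as $u\to\infty$.*

Letting $a$ approach $\pi$ gives the lower bound in Equation (1).

**Theorem 2.** *For least squares in any dimension, and for variance estimation, every admissible distribution satisfies*

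$$
\limsup_{N\to\infty}\frac{M_D(N)\log\log N}{N}\ge2\pi^2.
$$

### 4.2 Curves that Hardly Ever Come Down

Conversely, a slowly decaying function on the strip of half-width $\pi$ can be imitated by a learning curve, down to its individual increments.

**Lemma 3.** *Let $g$ be holomorphic on a neighborhood of $|\operatorname{Im}\zeta|\le\pi$ and real on $\mathbb R$. Assume that $g$ and $g'$ are bounded on this strip and that, uniformly as $u=\operatorname{Re}\zeta\to\infty$,*

$$
g(\zeta)=(1+o(1))u^{-4},\qquad g'(\zeta)=o(u^{-4}).
$$

*Then, both for least squares with $d=1$ and $y=1$ and for variance estimation, there are an admissible distribution and a $\kappa>0$ such that all $L_n$ are finite and*

$$
L_{n+1}-L_n=\kappa\int_{\log n}^{\log(n+1)}g'(u)\,du+O\!\left(\frac1{n\log^6n}\right).
$$

A suitable choice of $g$ attains the bound of Theorem 2.

**Theorem 3.** *Both for least squares with $d=1$ and $y=1$ and for variance estimation, there is an admissible distribution such that all $L_n$ are finite, $L_n\to0$, and*

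$$
M_D(N)\le(2\pi^2+o(1))\frac{N}{\log\log N}.
$$

The two remaining learners from [1] are not subject to this bound.

**Theorem 4.** *Let $d=1$ and $y=1$. Let $x=-2^k$ with probability $2^{-6k}$ for $k=1,2,\ldots$, and let $x=1$ otherwise. For both the absolute and the hinge loss, $L_n\to0$ and $M_D(N)=O(\sqrt{N\log N})$.*

**Remark 2.** Padding $x$ with zeros gives examples in every dimension. Multiplying $(x,y)$ by an independent random sign leaves all losses unchanged, so the same curves arise in balanced two-class problems.

## 5 Discussion and Conclusion

A consistent empirical risk minimizer with one parameter, evaluated with its own loss, can be harmed by almost every additional sample. All of its progress is then made in rare, short stretches. For least squares and variance estimation, analyticity limits how short these stretches can be, and the limit does not depend on the dimension.

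Equation (1) is an asymptotic statement. The fraction $2\pi^2/\log\log N$ drops below one only at sample sizes far beyond any experiment. What it determines is the best guarantee of this form that can be proved without further assumptions on the distribution. Theorem 1 shows that a fourth-moment assumption already restores eventual monotonicity.

We have no matching lower bound for the absolute and the hinge loss, and we do not claim that Theorem 4 is optimal. It would be interesting to know whether order $\sqrt N$ is the limit there.

## Proofs

The positive constants $c$ and $C$ may change from line to line, and $n$ is taken large where needed. We write $[j]=\{1,\ldots,j\}$.

### Lemma 1

We start with least squares. All fitted solutions lie in the span of the support of $x$. We restrict to that span, which can only lower $d$, and choose coordinates in which $\mathbb Exx^T=I$. Ties are then broken by some other Euclidean norm, which affects nothing below. Put

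$$
w=|x|^2,\qquad B=\sum_{i=1}^n x_ix_i^T,\qquad b=\sum_{i=1}^n\xi_i,\qquad \Delta=A_{\mathrm{erm}}(S_n)-h^*.
$$

Then $\mathbb Ew=d$, $\mathbb E\xi=0$, $B\Delta=b$, and $L_n=\mathbb E|\Delta|^2$. A subscript $J\subset[n]$ refers to the corresponding subsample.

The constants in (2), (3), (8), and (9), and the sample size from which these hold, will depend only on $d$, $m$, $a$, and an upper bound for $r\mapsto\mathbb E[w;w>r]$ that tends to zero. We need this uniformity in Step 5.

**Step 1: ill-conditioned samples.** Let $\hat h$ be the fit, $\hat h_{-i}$ the fit without point $i$, $r_i$ the residuals, and $l_i=x_i^TB^+x_i\in[0,1]$ the leverages. In the original coordinates,

$$
(1-l_i)(\hat h-\hat h_{-i})=B^+x_ir_i.
$$

For $l_i<1$, this is the Sherman–Morrison formula on the span of the sample. For $l_i=1$, both sides vanish. The right-hand sides sum to zero, and $\sum_i(1-l_i)\ge n-d$. So for $n>d$, the fit is a convex combination of the $\hat h_{-i}$. Iterating gives $|\Delta|^2\le\sum_{|J|=m}|\Delta_J|^2$.

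Call a sample *bad* if $\lambda_{\min}(B)<n/2$. On a bad sample, $\lambda_{\min}(B_{[n]\setminus J})<n/2$ as well, and this event is independent of $\Delta_J$. Its probability is at most $Ce^{-cn}$: discard the inputs with $w>r$, where $\mathbb E[w;w>r]\le1/4$, and apply Hoeffding's inequality to each matrix entry. Hence

$$
L_n\le n^mL_m,\qquad \mathbb E[|\Delta|^2;\text{bad}]\le CL_me^{-cn}. \tag{2}
$$

**Step 2: a lower bound on the risk.** With $\omega=w/n$, define

$$
v_n=\mathbb E\frac{e^2\omega}{(1+\omega)^2}=n\,\mathbb E\frac{|\xi|^2}{(n+w)^2},\qquad \beta_n=\mathbb E[\xi;w\le n],\qquad Q_n=v_n+|\beta_n|^2.
$$

Dominated convergence gives $Q_n\to0$. Since $nv_n$ is positive and increasing, $Q_n\ge c/n$.

We have $|b|\le|\Delta|\sum_iw_i$ and, by Jensen's inequality, $\mathbb Ee^{-tw}\ge e^{-dt}$. Therefore

$$
L_n\ge\int_0^\infty t\,\mathbb E\big[|b|^2e^{-t\sum_i w_i}\big]dt
\ge\int_0^\infty te^{-dnt}\Big(n\,\mathbb E[|\xi|^2e^{-tw}]+n(n-1)\big|\mathbb E[\xi e^{-tw}]\big|^2\Big)dt.
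$$

The first term integrates to at least $v_n/d^2$. For the second, restrict to $1/n\le t\le2/n$. There $|e^{-tw}-1_{w\le n}|\le C\omega/(1+\omega)^2$, so Cauchy–Schwarz gives

$$
\big|\mathbb E[\xi e^{-tw}]-\beta_n\big|^2\le C\,\mathbb E\frac{|\xi|^2}{(1+\omega)^2}\;\mathbb E\frac{\omega^2}{(1+\omega)^2}\le C\,nv_n\,\frac dn.
$$

Thus $|\beta_n|^2\le C(L_n+v_n)$, and

$$
Q_n\le CL_n. \tag{3}
$$

**Step 3: an integral formula.** Let $V$ range over the $d\times4$ matrices of unit Frobenius norm. A Gaussian integral in polar coordinates shows that, with a suitably normalized uniform measure $dV$, every positive definite $P$ satisfies

$$
(\det P)^{-2}=\int_0^\infty\!\!\int t^{2d-1}e^{-t\operatorname{tr}(V^TPV)}\,dV\,dt. \tag{4}
$$

Write $q=|V^Tx|^2$, so that $q\le w$ and $\mathbb Eq=1$, and let $\varphi(t)=\mathbb Ee^{-tq}$.

Applying Cauchy–Binet to $\det(B+bp^T)$ and comparing the terms linear in the vector $p$ gives

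$$
\operatorname{adj}(B)b=\sum_{|J|=d}\operatorname{adj}(B_J)b_J.
$$

The term for $J=[d]$ equals $\psi=\sum_{i=1}^d\nu_i\nu_i^T\xi_i$, where $\nu_i$ is the generalized cross product of the $x_k$ with $k\in[d]\setminus\{i\}$. (For $d=1$, take $\nu_1=1$.) Let $G_J$ be the Gram determinant of $(x_k)_{k\in J}$, with $G_\emptyset=1$. Then

$$
|\nu_i|^2=G_{[d]\setminus\{i\}},\qquad(\nu_i^Tx_i)^2=G_{[d]},\qquad G_{J\cup\{k\}}\le G_Jw_k\quad(k\notin J). \tag{5}
$$

For $0\le j\le d$, let $\psi_j$ be the conditional expectation of $\psi\,e^{-t(q_{j+1}+\cdots+q_d)}$ given the first $j$ points. Define

$$
F(s,t)=t^{2d-1}\sum_{j=0}^d\binom sd\binom dj\binom{s-d}{d-j}\int\varphi(t)^{s-2d+j}\,\mathbb E\big[\psi_j^T\psi_j\,e^{-t(q_1+\cdots+q_j)}\big]dV.
$$

Sorting pairs of subsets by the size $j$ of their intersection shows that, for real $t$,

$$
F(n,t)=t^{2d-1}\int\mathbb E\big[|\operatorname{adj}(B)b|^2e^{-t\operatorname{tr}(V^TBV)}\big]dV. \tag{6}
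$$

The absolute convergence needed here is checked in the next step.

**Step 4: rotating the path.** We may assume $a>\pi/2$. Set $\epsilon=(\pi-a)/3$ and $\theta=\pi/2-2\epsilon$. For $\operatorname{Re}t\ge0$,

$$
|\varphi(t)-1+t|\le2|t|\,\mathbb E[w\min(1,|t|w)],
$$

so $\log\varphi(t)=-t+o(|t|)$ as $t\to0$, uniformly in $V$. Fix $t_0$ small enough, and consider pairs $(s,t)$ with

$$
n/2\le|s|\le2n,\qquad r:=|t|\le t_0,\qquad|\arg t|\le\theta,\qquad|\arg(st)|\le\pi/2-\epsilon.
$$

For these, $|\varphi(t)^{s-2d+j}|\le Ce^{-cnr}$ and $|e^{-tq}|\le e^{-crq}$.

We use (5) to bound the contribution of $\nu_i\nu_i^T\xi_i$ to $\psi_j$.

- For $i\le j$, its squared norm is at most $Ce_i^2G_{[j]\setminus\{i\}}G_{[j]}$.

- For $i>j$, first take the part with $w_i>n$. By Cauchy–Schwarz and $P(w>n)\le d/n$, its squared norm is at most $Cn^{-1}\mathbb E_i[e_i^2G_{[j]}G_{[j]\cup\{i\}}e^{-crq_i}]$, where $\mathbb E_i$ integrates over point $i$.

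- For the part with $w_i\le n$, note that $\nu_i$ does not involve point $i$. Its norm is therefore at most $CG_{[j]}|\mathbb E[\xi e^{-tq};w\le n]|$. This expectation differs from $\beta_n$ by at most $r\,\mathbb E[|\xi|w;w\le n]\le r\sqrt{4nv_n\cdot nd}$. The squared norm is thus at most $C(1+nr)^2Q_nG_{[j]}^2$.

The binomial factor in $F$ is $O(n^{2d-j})$. So the second case yields a term of the same form as the first, with $j+1$ in place of $j$. Using exchangeability, and absorbing $(1+nr)^2$ into the exponential, we obtain $|F(s,t)|\le e^{-cnr}r^{2d-1}\Phi(r)$ with

$$
\Phi(r)=C\sum_{j=0}^dn^{2d-j}\int\mathbb E\Big[\big(e_j^2G_{[j-1]}G_{[j]}+Q_nG_{[j]}^2\big)e^{-cr(n+q_1+\cdots+q_j)}\Big]dV.
$$

For $j=0$, the term containing $e_j$ is absent.

By (4), integrating the exponential against $r^{2d-1}\,dV\,dr$ gives $C\det(nI+B_{[j]})^{-2}$. Put $U_J=n^{-|J|}G_J$ and $Z=\sum_{J\subset[j]}U_J$, so that $\det(nI+B_{[j]})=n^dZ$. Then

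$$
\int_0^\infty r^{2d-1}\Phi(r)\,dr=C\sum_{j=0}^d\mathbb E\Big[\big(e_j^2G_{[j-1]}+Q_nG_{[j]}\big)\frac{U_{[j]}}{Z^2}\Big].
$$

For $j\ge1$, we have $Z\ge U_{[j]}+U_{[j-1]}$ and $U_{[j]}\le\omega_jU_{[j-1]}$, as well as $Z\ge1+\omega_j$. Together these give

$$
\frac{U_{[j]}}{Z^2}\le\frac{\omega_j}{(1+\omega_j)^2}\le1.
$$

Since $G_J\le\prod_{k\in J}w_k$, independence now yields

$$
\int_0^\infty r^{2d-1}\Phi(r)\,dr\le CQ_n. \tag{7}
$$

The same calculation, with the expectation in the third case replaced by $\mathbb E|\xi|$, justifies the rearrangement in (6). As $\Phi$ is nonincreasing, (7) also implies $\Phi(t_0)\le CQ_n$.

Let $\Lambda_0(s)$ be the integral of $F(s,t)\,dt$ along the segment from $0$ to $t_0$, and let $\Lambda_\pm(s)$ be the integrals along the segments from $0$ to $t_0e^{\mp i\theta}$. By (7), $\Lambda_\pm$ is holomorphic for large $|s|$ with $-\epsilon<\pm\arg s<a$, and there

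$$
|\Lambda_\pm(s)|\le CQ_n\le CL_n. \tag{8}
$$

Moreover, $\Lambda_-(\bar s)=\overline{\Lambda_+(s)}$.

For $|\arg s|<\epsilon$, apply Cauchy's theorem in $t$ with $V$ and the first $j$ points fixed, and then integrate over these. This shows that $\Lambda_\pm-\Lambda_0$ is an integral over an arc of $|t|=t_0$, and hence is $O(Q_ne^{-cn})$.

To compare $\Lambda_0(n)$ with $L_n$, use (4) and (6). Singular samples contribute nothing to $\Lambda_0(n)$, because $\operatorname{adj}(B)b=\det(B)\Delta$. Every other sample contributes $|\Delta|^2P(\|Y\|_F^2\le t_0\mid B)$, where $Y$ has four independent $\mathcal N(0,(2B)^{-1})$ columns. Unless the sample is bad, this probability is at least $1-Ce^{-cn}$. With (2) and (3), we conclude that

$$
|\Lambda_\pm(n)-L_n|\le CL_me^{-cn},\qquad|\Lambda_+(s)-\Lambda_-(s)|\le CL_me^{-c|s|}\quad(|\arg s|<\epsilon). \tag{9}
$$

In particular, $L_n\le CQ_n+CL_me^{-cn}\to0$.

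**Step 5: variance estimation.** Now let $w=z^2/\mathbb Ez^2$, with sample mean $\bar w$. Twice the excess risk equals

$$
\frac1{\bar w}-1+\log\bar w=\int_0^1\frac{(\bar w-1)^2}{(1-\tau+\tau\bar w)^2}\,\tau\,d\tau. \tag{10}
$$

Hence $L_n=\frac12\int_0^1L_n^\tau\,\tau\,d\tau$, where $L^\tau_n$ is the least squares curve for $x=\sqrt{1-\tau+\tau w}$ and $y=(w-1)/x$. This problem has $\mathbb Ex^2=1$, $h^*=0$, and $\xi=w-1$, and it is admissible for almost every $\tau$.

Because $x^2\le1+w$, the constants in (8) and (9) are uniform in $\tau$. Integrating over $\tau$ gives functions $\Lambda_\pm$ that satisfy (9) and $|\Lambda_\pm(s)|\le CL_n$. The bound $v_n^\tau\ge c/n$ is uniform as well. Finally,

$$
Q_n^\tau\le n\,\mathbb E\frac{1+w^2}{(n+\tau w)^2}+4\le\frac C\tau,
$$

so $L_n\to0$ by dominated convergence.

**Step 6: gluing.** For either learner, let $J=\Lambda_+-\Lambda_-$, fix a large $s_*$, and put

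$$
H(s)=\frac1{2\pi i\,s^3}\int_{s_*}^\infty\frac{r^3J(r)}{r-s}\,dr\qquad(s\notin\mathbb R).
$$

For $|s|>2s_*$, we can deform the path within $|\arg r|<\epsilon$ to keep it at distance at least $1$ from $s$. By (9), $H$ then continues across the positive axis from either side and is $O(|s|^{-3})$. By the residue theorem, the continuation from above exceeds the one from below by $J(s)$.

So $\Lambda_+-H$ above the axis and $\Lambda_--H$ below it form one holomorphic function $\Lambda$. It is real on the axis by conjugate symmetry. It satisfies both claimed estimates, because $n^{-3}=O(L_n)$. $\square$

### Theorem 1

We keep the notation above. For least squares, $\sqrt n\Delta$ converges in law to $\mathcal N(0,\mathbb E\xi\xi^T)$. On samples that are not bad, $n|\Delta|^2\le4|b|^2/n$, which is uniformly integrable. With (2), we get $nL_n\to\kappa:=\mathbb E|\xi|^2>0$.

For variance estimation, $nL_n$ also has a positive limit $\kappa$. This follows by integrating over $\tau$, with domination provided by (8), (9), and $nQ_n^\tau\le2\mathbb E\xi^2$.

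The function $f(s)=s\Lambda(s)$ is thus bounded on the sector. Cauchy's estimate gives $f'(s)=O(1/s)$ on the real axis, so $f(s)\to\kappa$ there. By Vitali's theorem, $f(\lambda s)\to\kappa$ locally uniformly as $\lambda\to\infty$. It follows that $sf'(s)\to0$, and so $s^2\Lambda'(s)\to-\kappa$. Therefore $L_{n+1}-L_n=-(\kappa+o(1))/n^2$. $\square$

### Lemma 2

Decrease $a$ slightly, keeping $b<2\pi a$. Cauchy's estimate then gives $|g'(\zeta)|\le Cg(\operatorname{Re}\zeta)$ on the closed strip. In particular, $f:=|g'|/g$ is bounded on $\mathbb R$, and $g(u)\le e^{C|u-v|}g(v)$.

Choose $b'\in(b,2\pi a)$, and then $\delta>0$ and $\eta\in(0,\frac12)$ such that $2\pi a/b'-\delta a^2\ge1+2\eta$. For large $X$, set

$$
p=\frac{b'}{\log X},\qquad\Omega=\frac{2\pi}p,\qquad\lambda=\delta\log X,\qquad\epsilon=X^{-1-2\eta}.
$$

Let $W(u)=\sqrt{\lambda/\pi}\,e^{-\lambda u^2}$ and $G=g*W$. Then, uniformly in $v$,

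$$
G(v)=g(v)\big(1+O(\lambda^{-1/2})\big). \tag{11}
$$

Fix $v\ge X$ and let $F(u)=g'(u)W(u-v)/G(v)$. Its Fourier transform $\hat F(\omega)=\int F(u)e^{-i\omega u}du$ satisfies $\hat F(0)=G'(v)/G(v)$. Shifting the line of integration by $\pm ia$ gives

$$
|\hat F(\omega)|\le Ce^{\lambda a^2-a|\omega|}\le C\epsilon\,e^{-a(|\omega|-\Omega)}.
$$

For $0\le\omega\le\Omega$, Poisson summation therefore yields

$$
p\sum_{k\in\mathbb Z}F(t+kp)e^{-i\omega(t+kp)}=\hat F(\omega)+\hat F(\omega-\Omega)e^{-i\Omega t}+O(\epsilon). \tag{12}
$$

Put $\gamma=1-b/b'$. The set $E\cap[v-l,v+l]$ has measure at most $(1-\gamma)p$. So there is a set $\Gamma\subset[0,p)$ of measure $\gamma p$ such that $T=\Gamma+p\mathbb Z$ avoids it. Integrating (12) with $\omega=0$ over $t\in\Gamma$ gives

$$
\int_TF=\gamma\frac{G'(v)}{G(v)}+O(\epsilon). \tag{13}
$$

For complex $\alpha,\beta$, there is a $\vartheta_0$ such that $|\alpha+\beta e^{i\vartheta}|\ge|\alpha||\sin(\vartheta-\vartheta_0)|$ for all $\vartheta$. Hence $p^{-1}\int_\Gamma|\alpha+\beta e^{-i\Omega t}|\,dt\ge c|\alpha|$, with $c$ depending only on $\gamma$. Taking absolute values in (12) and integrating gives $|\hat F(\omega)|\le C(\int_T|F|+\epsilon)$ on $[0,\Omega]$. As $F$ is real, this holds on $[-\Omega,0]$ too. By Fourier inversion,

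$$
f(v)\le C|F(v)|\le C\Omega\Big(\int_T|F|+\epsilon\Big). \tag{14}
$$

Next, we bound the negative part $F^-$ on $T$. Within distance $l$ of $v$, the hypothesis on $g'$ applies. For $|u|>l$, we have $W(u)e^{C|u|}\le CX^{-\sigma}e^{-|u|}$ with $\sigma=\delta l^2/2$. Thus

$$
\int_TF^-\le CX^{-2}+CX^{-\sigma}\int_{\mathbb R} f(u)e^{-|u-v|}du.
$$

Since $|F|=F+2F^-$ and $X^{-2}\le\epsilon$, combining this with (13) and (14) gives

$$
\gamma\frac{G'(v)}{G(v)}\ge\frac{c\,f(v)}{\log X}-CX^{-\sigma}\int_{\mathbb R} f(u)e^{-|u-v|}du-C\epsilon.
$$

Integrate over $v\in[X,X^{1+\eta}]$. As $f$ is bounded, the resulting double integral is at most $2\int_X^{X^{1+\eta}}f+C$. Its first part is absorbed by the positive term, because $X^{-\sigma}=o(1/\log X)$. What remains is

$$
\log G(X^{1+\eta})-\log G(X)\ge-C(X^{-\sigma}+X^{-\eta}).
$$

By (11), $\log g(X^{1+\eta})\ge\log g(X)-C/\sqrt{\log X}$ for all large $X$. These losses are summable along the sequence $X_{k+1}=X_k^{1+\eta}$. So $g(X_k)$ stays bounded away from zero. $\square$

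### Theorem 2

We first deal with degenerate distributions. For variance estimation, $L_n=0$ for all $n$.

For least squares, restrict to the span of the support of $x$. (If this span is $\{0\}$, again $L_n=0$.) The fit is the projection of $h^*$ onto the span of the sample, so it is optimal when that span is full. The probability that $x$ lies in a given linear hyperplane is below $1$ and is upper semicontinuous in the hyperplane. By compactness, it is at most some $p<1$. Among $n+1$ inputs, at least $n+1-d$ lie in the span of the others, and removing one of these leaves the fit unchanged. Hence

$$
(n+1-d)L_{n+1}\le(n+1)p\,L_n.
$$

In all these cases, $M_D(N)=N-O(1)$.

Now let $D$ be nondegenerate. Suppose that $M_D(N)\le b_0N/\log\log N$ for all large $N$, with $b_0<2\pi^2$. Choose $a<\pi$, $l>0$, and $b$ such that $b_0e^{2l}<b<2\pi a$. With $\Lambda$ from Lemma 1 and $s_1$ large, define

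$$
g(\zeta)=\Lambda(s_1+e^\zeta),\qquad|\operatorname{Im}\zeta|<a.
$$

The point $s_1+e^\zeta$ lies in the sector, and its modulus is comparable to $s_1+e^{\operatorname{Re}\zeta}$.

For real $s$ and $n=\lfloor s\rfloor$, Cauchy's estimates and $L_n\ge c/n$ give

$$
\Lambda(s)=L_n(1+O(1/n)),\qquad\Lambda'(s)=L_{n+1}-L_n+O(L_n/n^2). \tag{15}
$$

So $g$ is positive on $\mathbb R$ and tends to zero. Lemma 1 also shows that $L_n$ changes by at most a constant factor when $n$ does. Therefore $|g(\zeta)|\le Cg(u)$ whenever $|\operatorname{Re}\zeta-u|\le1$.

Let $E$ be the set of $u$ for which $n=\lfloor s_1+e^u\rfloor$ satisfies $L_{n+1}\le L_n$. Outside $E$, (15) gives $g'(u)\ge-Ce^{-u}g(u)\ge-g(u)/u^2$ for large $u$. Within $[u-l,u+l]$, each $n$ accounts for an interval of length at most $e^{l-u}$. So, for large $u$,

$$
|E\cap[u-l,u+l]|\le e^{l-u}M_D(\lfloor s_1+e^{u+l}\rfloor)\le\frac b{\log u}.
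$$

This contradicts Lemma 2. $\square$

### Lemma 3

**A common form.** We construct a random variable $w\ge\frac12$ with $\mathbb Ew=1$, and take $(x,y)=(\sqrt w,1)$ or $z=\sqrt w$. Then all $L_n$ are finite, and

$$
L_n=\kappa\,\mathbb E[\bar\eta^2\chi(\bar w)],\qquad\chi(r)=\int_0^\infty e^{-tr}k(t)\,dt,
$$

where bars denote sample means and the ingredients are as follows.

- For least squares, $h^*=\mathbb E\sqrt w$, $\kappa=(h^*)^2$, $\eta=w-\sqrt w/h^*$, $\chi(r)=r^{-2}$, and $k(t)=t$.
- For variance estimation, $\kappa=\frac12$, $\eta=w-1$, and $\chi(r)=(1/r-1+\log r)/(r-1)^2$. Substituting $\tau=1/(1+\sigma)$ in (10) gives $k(t)=t\int_0^\infty e^{-t\sigma}(1+\sigma)^{-1}d\sigma$.

In both cases, $\mathbb E\eta=0$ and $\eta=w+O(\sqrt w)$. Also, $k$ is holomorphic on the right half-plane, with $|k(t)|\le2+|t|$ for $|\arg t|\le\pi/6$.

**The distribution.** Let $K(v)=e^v\chi(1+e^v)$ and $K_0(v)=e^v/(1+e^v)^2$. For least squares, $K=K_0$. For variance estimation, differentiation shows that $K+K'=K_0$. Define the real function

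$$
\rho_0(u)=\frac1{2\pi}\int_{-\pi}^\pi g(u+i\vartheta)\,d\vartheta.
$$

For $0<\theta<\pi$, a shift of contours gives

$$
\int_{\mathbb R}\int_{-\theta}^{\theta}g(u+v+i\vartheta)K_0(v)\,d\vartheta\,dv=\int_{\mathbb R}g(u+v)\frac{\sin\theta}{\cosh v+\cos\theta}\,dv.
$$

The kernel on the right is positive, has mass $2\theta$, and concentrates at $0$ as $\theta\uparrow\pi$. Hence $\int\rho_0(u+v)K_0(v)\,dv=g(u)$.

Take $\rho=\rho_0$ for least squares and $\rho=\rho_0-\rho_0'$ for variance estimation. After an integration by parts in the latter case, we have

$$
\int_{\mathbb R}\rho(v)K(v-u)\,dv=g(u). \tag{16}
$$

The function $\rho$ is bounded, and $\rho(v)\sim v^{-4}$ as $v\to\infty$. For a large $v_0$, give $w$ the density $\rho(\log w)/w^2$ on $[e^{v_0},\infty)$. Put the remaining probability $p_0$ at the point $w_0\in[\frac12,1]$ that makes $\mathbb Ew=1$.

**The main term.** Let

$$
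\varphi(t)=\mathbb Ee^{-tw},\qquad\alpha(t)=\mathbb E[\eta^2e^{-tw}],\qquad\alpha_0(t)=\mathbb E[w^2e^{-tw}],\qquad\beta(t)=\mathbb E[\eta e^{-tw}].
$$

Expanding $\bar\eta^2$ shows that $L_n=\kappa F(n)$, where

$$
F(s)=\int_0^\infty k(st)\big[\alpha(t)\varphi(t)^{s-1}+(s-1)\beta(t)^2\varphi(t)^{s-2}\big]dt.
$$

We compare $F$ with $F_0(s)=\int_0^\infty k(st)\alpha_0(t)e^{-st}dt$. For real $s=e^u$, Equation (16) gives

$$
F_0(e^u)=\mathbb E[wK(\log w-u)]=g(u)-\int_{-\infty}^{v_0}\rho(v)K(v-u)\,dv+p_0w_0K(\log w_0-u).
$$

Since $K'(v)=O(e^v)$ as $v\to-\infty$, the last two terms have $u$-derivative $O(e^{-u})$. Thus

$$
F_0(n+1)-F_0(n)=\int_{\log n}^{\log(n+1)}g'(u)\,du+O(n^{-2}). \tag{17}
$$

**The error.** Put $\lambda=\lambda(t)=\log(2+1/t)$. Splitting at $w=t^{-1/2}$ for small $t$, and using $\mathbb Ew=1$ otherwise, we find

$$
\mathbb E[w\min(1,tw)]\le C\lambda^{-3},\qquad\alpha_0(t)\le Ct^{-1}\lambda^{-4}.
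$$

Because $\mathbb E\eta=0$ and $\mathbb Ew=1$, the first bound implies $|\beta|\le C\lambda^{-3}$ and $0\le\log\varphi+t\le Ct\lambda^{-3}$. Furthermore, $\varphi\le e^{-t/2}$ and $|\alpha-\alpha_0|\le C\,\mathbb E[w^{3/2}e^{-tw}]\le Ct^{-1/2}$.

Let $s$ be complex with $|s-n|\le n/2$. Then $\varphi^{s-1}$, $\varphi^{s-2}$, and $e^{-st}$ are all bounded in modulus by $e^{-nt/5}$, and

$$
|\varphi^{s-1}-e^{-st}|\le C(t+nt\lambda^{-3})e^{-nt/5}.
$$

Altogether,

$$
|F(s)-F_0(s)|\le C\int_0^\infty(1+nt)e^{-nt/5}\big(t^{-1/2}+1+n\lambda(t)^{-6}\big)dt=O(\log^{-6}n).
$$

By Cauchy's estimate, $(F-F_0)'=O(1/(n\log^6n))$ on $[n,n+1]$. Together with (17), this proves the lemma. $\square$

### Theorem 3

We build $g$ from a slowly increasing function and a sequence of sharp descents. Consider the entire function

$$
S(\zeta)=\frac{\cos^2\pi\zeta}{\frac14-\zeta^2}.
$$

It is nonnegative on $[-\frac12,\frac12]$ and nonpositive on the rest of $\mathbb R$, and $|S(\zeta)|\le Ce^{2\pi|\operatorname{Im}\zeta|}$. Its integral over $\mathbb R$ is zero, because $S(u)=p(u)-p(u-1)$ for $p(u)=\cos^2(\pi u)/(u+\frac12)$. For $\omega\ge1$, it follows that

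$$
\int S(\omega u)e^{-u^2}du=\int S(\omega u)\big(e^{-u^2}-e^{-1/(4\omega^2)}\big)du\ge\frac c{\omega^2}.
$$

Indeed, the second integrand is nonnegative everywhere, and on $[1,2]$ it is at least $c\,\omega^{-2}\cos^2(\pi\omega u)$.

For $j\ge j_0$, with $j_0$ large, set

$$
u_j=j\log j,\qquad a_j=u_j^{-4}-u_{j+1}^{-4},\qquad\omega_j=\frac{\log j-3\log\log j}{2\pi^2}.
$$

Let $S_j(\zeta)$ be the positive multiple of $S(\omega_j\zeta)e^{-\zeta^2}$ that has integral $1$ over $\mathbb R$. Let $H_j(\zeta)=\int_0^\infty S_j(\zeta+v)\,dv$. For $|\operatorname{Im}\zeta|\le\pi$ and $u=\operatorname{Re}\zeta$,

$$
|S_j(\zeta)|+|H_j(\zeta)-1_{u<0}|\le C\omega_j^2e^{2\pi^2\omega_j}e^{-u^2}\le\frac{Cj}{\log j}e^{-u^2}. \tag{18}
$$

Here we used that $S_j$ has integral $1$ along every horizontal line. Now define

$$
g(\zeta)=2\sum_{j\ge j_0}a_jH_j(\zeta-u_j)-\frac1{(\zeta^2+16)^2}.
$$

On $|\operatorname{Im}\zeta|<4$, the bound (18) holds with a fixed power of $j$ in place of $j/\log j$. So the series converges locally uniformly there, and $g$ is holomorphic.

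Since $a_j=O(u_j^{-4}/j)$, the sum $\sum_ja_j(j/\log j)e^{-(u-u_j)^2}$ is bounded, and it is $o(u^{-4})$ as $u\to\infty$. Also, $\sum_{u_j>u}a_j\sim u^{-4}$. By (18), $g$ therefore meets all conditions of Lemma 3. Let $D$ be the distribution provided by that lemma. It is nondegenerate, so $L_n\to0$ by Lemma 1.

Outside the intervals $I_j=[u_j-\frac1{2\omega_j},u_j+\frac1{2\omega_j}]$, all $S_j(u-u_j)$ are nonpositive. There,

$$
g'(u)\ge\frac{4u}{(u^2+16)^3}\sim4u^{-5}.
$$

This dominates the error in Lemma 3. So $L_{n+1}>L_n$ for every large $n$ for which $[\log n,\log(n+1)]$ meets no $I_j$.

Let $N_j=\exp(u_j-\frac1{2\omega_j})$. The sample sizes that meet $I_j$ lie in $[N_j-1,N_je^{1/\omega_j}]$. Their number is at most

$$
(1+o(1))\frac{N_j}{\omega_j}=(2\pi^2+o(1))\frac{N_j}{\log\log N_j}.
$$

Because $N_{j+1}/N_j\to\infty$, the sum of these bounds over all $j$ with $N_j\le N+1$ is asymptotic to its last term. That term is at most $(2\pi^2+o(1))N/\log\log N$. $\square$

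### Theorem 4

We use two standard inequalities for independent centered variables $Y_i$ with total variance $\sigma^2$. If all $Y_i\le b$, Bennett's inequality [18] implies

$$
P\Big(\sum_i Y_i\ge t\Big)\le\Big(\frac{e\sigma^2}{bt}\Big)^{t/b}.
$$

The Fuk–Nagaev inequality [19] gives, with absolute constants,

$$
P\Big(\Big|\sum_i Y_i\Big|\ge t\Big)\le Ct^{-5}\sum_i\mathbb E|Y_i|^5+2e^{-ct^2/\sigma^2}.
$$

Our distribution has $\mathbb E|x|^5<\infty$ and $\mu:=\mathbb Ex=1-\frac1{63}-\frac1{31}>0.9$. For either loss, the risk is convex, has slope $-\mu$ on $[0,1]$, and is minimized at $h=1$. The excess risk $r_k$ of $h=-2^{-k}$ therefore satisfies $\mu\le r_k\le C$.

The fit always lies in $[-\frac12,1]$, so its excess risk is bounded. It equals $1$ whenever $\sum_ix_i>0$. The law of large numbers thus gives $L_n\to0$.

Suppose that a sample has a unique smallest input $-2^k$, and that the other inputs have sum $T$ with $0<T<2^k$. The total empirical loss then has slope $2^k-T>0$ just to the right of $-2^{-k}$, and slope at most $-T<0$ just to its left. So in this case the fit is $-2^{-k}$.

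Let $t_n=C_0\sqrt{n\log n}$, with $C_0$ a large constant. Call $n$ *regular* if $|\mu n-2^k|>t_n+1$ for all $k$. Fix a large regular $n$, consider a sample of size $m\in\{n,n+1\}$, and call an input *far* if it is below $-n/20$. We have three estimates.

- Two or more inputs are far with probability $O(n^2n^{-12})=O(n^{-10})$.
- The event that no input is far and $\sum_ix_i\le0$ has probability $O(n^{-10})$. This is Bennett's inequality for the centered versions of $-x_i1_{x_i\ge-n/20}$, with $b=1+n/20$, $t=\mu n$, and $\sigma^2=O(n)$.
- The sum of $m-1$ inputs differs from $\mu(m-1)$ by more than $t_n$ with probability $o(1/n)$, by the Fuk–Nagaev inequality. So the probability that some input is far and the others deviate this much is $O(n\cdot n^{-6})\,o(1/n)=o(n^{-6})$.

Outside these events, the excess risk is $r_k$ if the sample contains an input $-2^k$ with $2^k>\mu n$, and it is zero otherwise. Given such an input in a specified position, the other inputs contain no far point and do not deviate, with probability $1-o(1/n)$. Hence

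$$
L_m=m\sum_{2^k>\mu n}2^{-6k}r_k+o(n^{-6}),\qquad m\in\{n,n+1\}.
$$

The sum is at least $cn^{-6}$, so $L_{n+1}>L_n$ for all large regular $n$.

Each $k$ makes $O(\sqrt{k2^k})$ sample sizes irregular, and only those $k$ with $2^k=O(N)$ affect sizes up to $N$. Summing over them gives $M_D(N)=O(\sqrt{N\log N})$. $\square$
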